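# A short proof of concentration for approximate Bayesian computation without identifiability

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Nguyen, Nguyen, Arbel and Forbes showed that approximate Bayesian computation (ABC) posteriors with a small fixed threshold concentrate near the set of parameters that the discrepancy cannot separate from the truth. Their proof identifies the limiting posterior by martingale convergence and then examines its support. We give a direct proof that needs neither martingales nor a limiting posterior. After one exchange of integrals, bounded convergence controls the numerator of the posterior and Fatou's lemma controls its denominator. The same exchange recovers their limit theorem, in total variation. One continuity assumption must be understood as it is used in the original proof, since a two-point example refutes the results under its literal wording.

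*Some key words*: Approximate Bayesian computation; Coarsened posterior; Fatou's lemma; Non-identifiability; Posterior concentration

## 1. INTRODUCTION

ABC weights each parameter value according to how closely data simulated from it resemble the observations. When several values are indistinguishable, the natural target of the resulting posterior is a set. Theorem 2 of Nguyen et al. (2023) establishes concentration near this set, with no rate of convergence assumed and no independence assumed within the samples. Our aim is a simpler proof of that theorem.

We retain their setting. The observations $\mathbf X_\infty=(X_i)_{i\in\mathbb N}$ take values in $\mathbb X\subset\mathbb R^d$ and are generated under a parameter $\theta_0\in\mathbb T\subset\mathbb R^q$. For each $\theta\in\mathbb T$, the simulations $\mathbf Y_\infty$ are independent of $\mathbf X_\infty$, and their first $n$ terms $\mathbf Y_n$ have density $\mathrm p(\mathbf y_n|\theta)$ with respect to a $\sigma$-finite measure $\mathfrak m$. The prior $\Pi$ has density $\pi$ with respect to a measure $\mathfrak n$. Given a discrepancy $D\ge0$, a kernel $w\ge0$ and a threshold $\epsilon>0$, put

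$$\mathcal L_\epsilon(\mathbf X_n|\theta)=\int_{\mathbb X^n}w\big(D(\mathbf X_n,\mathbf y_n),\epsilon\big)\,\mathrm p(\mathbf y_n|\theta)\,\mathrm d\mathfrak m(\mathbf y_n).$$

The *pseudo-posterior* $\Pi_{\epsilon,n}$ and the *coarsened posterior* $\bar\Pi_{\epsilon,n}$ have respective $\mathfrak n$-densities

$$\pi_\epsilon(\theta|\mathbf X_n)=\frac{\pi(\theta)\,\mathcal L_\epsilon(\mathbf X_n|\theta)}{\int\mathcal L_\epsilon(\mathbf X_n|\tau)\,\mathrm d\Pi(\tau)},\qquad
\bar\pi_{\epsilon,n}(\theta)=\frac{\pi(\theta)\,\mathrm E\,\mathcal L_\epsilon(\mathbf X_n|\theta)}{\int\mathrm E\,\mathcal L_\epsilon(\mathbf X_n|\tau)\,\mathrm d\Pi(\tau)}.\tag{1}$$

As usual, all functions are jointly measurable in their arguments. Each limit asserted for these posteriors includes the assertion that the denominator is positive for all large $n$. We write $[\![\mathsf A]\!]$ for the indicator of a statement $\mathsf A$.

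For fixed $\epsilon$, the limit of the pseudo-posterior was found by Jiang et al. (2018, Thm. 1) for the accept/reject kernel, and by Nguyen et al. (2020, Thm. 2; 2023, Thm. 1) for more general kernels. The last two proofs rest on Hunt's lemma, an extension of martingale convergence in which the integrand and the conditioning $\sigma$-field both vary with $n$. Miller & Dunson (2019; Thm. 5.3 of the arXiv version) obtain the limit for a fixed observed sequence, where dominated convergence is enough.

Our starting point is that the $\sigma$-field need not vary. Because the simulations are independent of the observations, $\mathcal L_\epsilon(\mathbf X_n|\theta)$ is obtained by fixing the whole sequence $\mathbf X_\infty$ and integrating against a measure that does not depend on $n$. The elementary limit theorems for integrals therefore apply. Sections 2 and 3 state the results, Section 4 gives examples, and the Appendix contains the proofs.

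## 2. CONVERGENCE OF ABC POSTERIOR MEASURES

The result of this section is not needed for our proof of concentration. We include it so that every result of Nguyen et al. (2023) leading to their Theorem 2 is also recovered. Write $\Delta(\theta)=D_\infty(\theta_0,\theta)\in[0,\infty)$ for the limiting discrepancy, and consider the following assumptions.

**A1** Under every $\theta\in\mathbb T$, $D(\mathbf X_n,\mathbf Y_n)\to\Delta(\theta)$ almost surely.

**A2** For every $\epsilon>0$, the function $w(\cdot,\epsilon)$ is bounded.

**A3** For every $\epsilon>0$, the function $w(\cdot,\epsilon)$ is continuous at $\Delta(\theta)$ for $\Pi$-almost every $\theta$.

Let $C_\epsilon=\int w(\Delta(\theta),\epsilon)\,\mathrm d\Pi(\theta)$. When $C_\epsilon>0$, let $\Pi_\epsilon$ be the measure with density $\pi_\epsilon(\theta)=\pi(\theta)\,w(\Delta(\theta),\epsilon)/C_\epsilon$.

**THEOREM 1.** *Suppose that A1–A3 hold and $C_\epsilon>0$. Then, as $n\to\infty$:*

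*(i) for $\Pi$-almost every $\theta$, $\bar\pi_{\epsilon,n}(\theta)\to\pi_\epsilon(\theta)$;*

*(ii) for $\Pi$-almost every $\theta$, $\pi_\epsilon(\theta|\mathbf X_n)\to\pi_\epsilon(\theta)$ almost surely;*

*(iii) $\bar\Pi_{\epsilon,n}\to\Pi_\epsilon$ in total variation, and almost surely $\Pi_{\epsilon,n}\to\Pi_\epsilon$ in total variation.*

Parts (i) and (ii) are Theorem 1 of Nguyen et al. (2023). Part (iii) implies the weak convergence in their Corollary 1.

*Remark 1.* Our A3 is the property that Nguyen et al. (2023) invoke under that name when proving their Theorem 1. It also matches the continuity hypothesis of Nguyen et al. (2020, Thm. 2). The printed wording of A3 in the 2023 paper asks instead that the composition $\theta\mapsto w(\Delta(\theta),\epsilon)$ be continuous on a set of full prior mass. Section 4.2 shows that both of their theorems are false if this wording is taken literally.

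## 3. CONCENTRATION OF MASS

Let $\Theta_0=\{\theta\in\mathbb T:\Delta(\theta)=0\}$. For $\lambda>0$, define the open set

$$\mathbb U_\lambda=\Big\{\theta\in\mathbb R^q:\inf_{\tau\in\Theta_0}\|\theta-\tau\|_2<\lambda\Big\},$$

which is $\Theta_0\oplus\lambda\mathbb B_0$ in the notation of Nguyen et al. (2023). Their remaining assumptions are as follows.

**B1** The set $\Theta_0$ is not empty.

**B2** To every $\lambda>0$ there corresponds an $r_\lambda>0$ with $\{\theta\in\mathbb T:\Delta(\theta)<r_\lambda\}\subset\mathbb U_\lambda$.

**B3** For every $\lambda>0$, $\Theta_0$ is covered by $N_\lambda$ open balls of radius $\lambda$ centred in $\mathbb T$, where $\lambda^qN_\lambda\to0$ as $\lambda\to0$.

**B4** There are a function $W\ge0$ and a strictly increasing bijection $\varphi$ of $[0,\infty)$ such that $w(\delta,\epsilon)=W(\delta,\epsilon)\,[\![\varphi(\delta)<\epsilon]\!]$.

**THEOREM 2.** *Under B1–B3:*

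*(i) the Lebesgue measure of $\mathbb U_\lambda$ tends to zero as $\lambda\to0$.*

*Suppose also that A1–A3 and B4 hold, and that $C_\epsilon>0$ for every $\epsilon>0$. Then, for every $\lambda>0$ and every $\epsilon\in(0,\varphi(r_\lambda))$, as $n\to\infty$:*

*(ii) $\bar\Pi_{\epsilon,n}(\mathbb U_\lambda)\to1$;*

*(iii) $\Pi_{\epsilon,n}(\mathbb U_\lambda)\to1$ almost surely.*

*These conclusions persist if "continuous" is weakened to "lower semicontinuous" in A3.*

Since $\varphi(r_\lambda)>0$, this contains Theorem 2 of Nguyen et al. (2023), which asserts the existence of a suitable $\epsilon$ for each $\lambda$.

The last sentence of the theorem removes A3 altogether for the usual kernels. The accept/reject kernel $[\![\delta<\epsilon]\!]$ and the triangular, Epanechnikov and triweight kernels are lower semicontinuous everywhere. For them, concentration holds under either reading of A3.

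## 4. ILLUSTRATIVE EXAMPLES

### 4.1. *An unidentifiable normal model*

Following Nguyen et al. (2023, Sec. 4.2), take independent $X_i\sim\mathrm N(\theta_0^2,1)$ and $Y_i\sim\mathrm N(\theta^2,1)$, a standard normal prior, and the distance $D=|\bar X_n-\bar Y_n|$ between sample means. Then $\Delta(\theta)=|\theta-\theta_0|\,|\theta+\theta_0|$ and $\Theta_0=\{-\theta_0,\theta_0\}$, so we may take $r_\lambda=\lambda^2$ and $N_\lambda\le2$.

Each of the four kernels above is bounded and is positive exactly when $\delta<\epsilon$. The set $\{\Delta<\epsilon\}$ is open and non-empty, so $C_\epsilon>0$. Both posteriors therefore concentrate within distance $\lambda$ of $\Theta_0$ whenever $\epsilon<\lambda^2$.

### 4.2. *A two-point model and the wording of A3*

Let $\mathbb T=\{0,1/2\}$ carry the uniform prior, and let $\theta_0=0$. Take independent Bernoulli variables $X_i$ and $Y_i$ with means $\theta_0$ and $\theta$, and set

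$$D(\mathbf X_n,\mathbf Y_n)=\max\Big\{|\bar X_n-\bar Y_n|,\ \frac1{n\sqrt2}\Big\},\qquad w(\delta,\epsilon)=[\![\delta\in\mathbb Q]\!]\,[\![\delta<\epsilon]\!].$$

Here $\Delta(\theta)=\theta$, $\Theta_0=\{0\}$ and $C_\epsilon\ge1/2$. Assumptions A1, A2 and B1–B4 hold, with $r_\lambda=\lambda$, $N_\lambda=1$ and $\varphi(\delta)=\delta$. The literal wording of A3 also holds, because every function on $\mathbb T$ is continuous.

Under $\theta=0$, the discrepancy is the irrational number $1/(n\sqrt2)$, so $\mathcal L_\epsilon(\mathbf X_n|0)=0$. Under $\theta=1/2$, it equals $1/n$ with positive probability, so $\mathcal L_\epsilon(\mathbf X_n|1/2)>0$ once $n>1/\epsilon$. Thus, for every $\epsilon$, both posteriors eventually equal the point mass at $1/2$. They give no mass to $\mathbb U_{1/2}$, and the conclusions of Theorems 1 and 2(ii)–(iii) fail. Some regularity of the kernel in its own argument is therefore indispensable.

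## 5. DISCUSSION

The original proof of concentration applies Hunt's lemma twice, first to the likelihood and then to the normalizing constant on an enlarged space. It derives the limiting densities, passes to integrals of those densities, and finally locates the support of the limit, with separate arguments for the two posteriors.

The proof below treats both posteriors at once and consists of one use each of Tonelli's theorem, bounded convergence and Fatou's lemma. It does not reprove Hunt's lemma in another form, since no filtration or conditional expectation occurs. It also never shows that the normalizing constant converges, which is why lower semicontinuity suffices.

The ingredients have clear precedents. Treating numerator and denominator separately, with Fubini's theorem and Fatou's lemma applied to the latter, is the classical scheme for posterior consistency of Schwartz (1965); see also Barron et al. (1999). Once the observations are fixed, our proof of Theorem 1 is essentially the dominated convergence argument of Miller & Dunson (2019). The covering bound for Theorem 2(i) is that of Nguyen et al. (2023). What we add is the observation that this elementary scheme delivers their whole theorem.

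Other concentration results for ABC work under more structure. Frazier et al. (2018) and Frazier (2020) use tail bounds to obtain rates in probability, and the latter allows a non-identified parameter. Legramanti et al. (2025) treat integral probability semimetrics through Rademacher complexity. Like the theorem it reproves, our argument gives no rate.

Nguyen et al. (2025) revisit the subject of the 2023 preprint. We have not consulted that later text, and our numbering, comparisons and comments on A3 refer only to the preprint.

## REFERENCES

BARRON, A., SCHERVISH, M. J. & WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Annals of Statistics* **27**, 536–561.

FRAZIER, D. T. (2020). Robust and efficient approximate Bayesian computation: a minimum distance approach. arXiv:2006.14126.

FRAZIER, D. T., MARTIN, G. M., ROBERT, C. P. & ROUSSEAU, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* **105**, 593–607.

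JIANG, B., WU, T.-Y. & WONG, W. H. (2018). Approximate Bayesian computation with Kullback–Leibler divergence as data discrepancy. *Proceedings of Machine Learning Research* **84**, 1711–1721.

LEGRAMANTI, S., DURANTE, D. & ALQUIER, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Annals of Statistics* **53**, 37–60.

MILLER, J. W. & DUNSON, D. B. (2019). Robust Bayesian inference via coarsening. *Journal of the American Statistical Association* **114**, 1113–1125. arXiv:1506.06101.

NGUYEN, H. D., ARBEL, J., LÜ, H. & FORBES, F. (2020). Approximate Bayesian computation via the energy statistic. *IEEE Access* **8**, 131683–131698.

NGUYEN, H. D., NGUYEN, T. T., ARBEL, J. & FORBES, F. (2023). Concentration results for approximate Bayesian computation without identifiability. Preprint hal-03987197.

NGUYEN, H. D., NGUYEN, T. T., ARBEL, J. & FORBES, F. (2025). Revisiting concentration results for approximate Bayesian computation. *Bayesian Analysis*.

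SCHWARTZ, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **4**, 10–26.

## APPENDIX

### *Technical results*

Let $\mu$ be the law of $\mathbf X_\infty$, and let $P_\theta$ be the law of $\mathbf Y_\infty$ under $\theta$. Let $Q(\mathrm d\theta,\mathrm d\mathbf y)=\Pi(\mathrm d\theta)P_\theta(\mathrm d\mathbf y)$ be the joint law of a prior draw and its simulated sequence. This is well defined because $\theta\mapsto P_\theta(B)$ is measurable for cylinder sets $B$, and hence for all measurable $B$.

On triples $(\mathbf x,\theta,\mathbf y)\in\mathbb X^{\mathbb N}\times\mathbb T\times\mathbb X^{\mathbb N}$, define

$$D_n=D(\mathbf x_n,\mathbf y_n),\qquad w_n=w(D_n,\epsilon),\qquad w_\infty=w(\Delta(\theta),\epsilon).$$

Let $\bar R=\mu\otimes Q$, and let $R_{\mathbf x}$ be the law of the triple when $\mathbf x$ is held fixed and $(\theta,\mathbf y)\sim Q$. Under each of these probability measures, $\theta$ has law $\Pi$. By (1), the ratio

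$$\frac{\int[\![\theta\in\mathbb A]\!]\,w_n\,\mathrm dR}{\int w_n\,\mathrm dR}\tag{2}$$

equals $\bar\Pi_{\epsilon,n}(\mathbb A)$ when $R=\bar R$. It equals the value of $\Pi_{\epsilon,n}(\mathbb A)$ at $\mathbf X_\infty=\mathbf x$ when $R=R_{\mathbf x}$.

**LEMMA 1.** *Under A1, $D_n\to\Delta(\theta)$ holds $R$-almost surely for $R=\bar R$, and for $R=R_{\mathbf x}$ whenever $\mathbf x$ lies outside a $\mu$-null set.*

*Proof.* Let $I$ be the indicator of the measurable set of triples for which $D_n\not\to\Delta(\theta)$. By Tonelli's theorem,

$$\int\Big\{\int I\,\mathrm dR_{\mathbf x}\Big\}\,\mathrm d\mu(\mathbf x)=\int I\,\mathrm d\bar R=\int\Big\{\int I\,\mathrm d(\mu\otimes P_\theta)\Big\}\,\mathrm d\Pi(\theta).$$

By independence, $\mu\otimes P_\theta$ is the law of $(\mathbf X_\infty,\mathbf Y_\infty)$ under $\theta$, so A1 makes the last inner integral zero. All three expressions thus vanish, and the first inner integral, being non-negative, vanishes for $\mu$-almost every $\mathbf x$. ∎

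### *Proofs of main results*

In both proofs, $R$ denotes any of the measures for which Lemma 1 gives convergence. A limit for (2) then holds for the coarsened posterior, and almost surely for the pseudo-posterior. Neither proof uses the other.

*Proof of Theorem 1.* By A3, $w_n\to w_\infty$ $R$-almost surely. By A2 and bounded convergence,

$$\eta_n=\int|w_n-w_\infty|\,\mathrm dR\longrightarrow0.\tag{3}$$

For every measurable $\mathbb A$, the numerator of (2) is within $\eta_n$ of $C_\epsilon\Pi_\epsilon(\mathbb A)$, and the denominator is within $\eta_n$ of $C_\epsilon>0$. So (2) tends to $\Pi_\epsilon(\mathbb A)$ uniformly in $\mathbb A$, which is (iii).

Now fix any $\theta$ such that $w(\cdot,\epsilon)$ is continuous at $\Delta(\theta)$. Lemma 1 and (3) did not use $C_\epsilon>0$, so they remain valid with $\Pi$ replaced by the point mass at $\theta$. They then show that $\mathrm E\,\mathcal L_\epsilon(\mathbf X_n|\theta)$ and, almost surely, $\mathcal L_\epsilon(\mathbf X_n|\theta)$ tend to $w(\Delta(\theta),\epsilon)$. We have already shown that the denominators in (1) tend to $C_\epsilon$, almost surely in the random case. This gives (i) and (ii). ∎

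*Proof of Theorem 2.* By B3 and the triangle inequality, $\mathbb U_\lambda$ is covered by $N_\lambda$ balls of radius $2\lambda$. Its Lebesgue measure is therefore at most $(4\lambda)^qN_\lambda$, which tends to zero. This is (i).

Fix $\lambda>0$ and $0<\epsilon<\varphi(r_\lambda)$. If $\theta\notin\mathbb U_\lambda$, then B2 gives $\Delta(\theta)\ge r_\lambda>\varphi^{-1}(\epsilon)$. If also $D_n\to\Delta(\theta)$, then $D_n>\varphi^{-1}(\epsilon)$ for all large $n$, and for these $n$ we have $w_n=0$ by B4. Hence, by A2 and bounded convergence,

$$\int[\![\theta\notin\mathbb U_\lambda]\!]\,w_n\,\mathrm dR\longrightarrow0.$$

On the other hand, A3, even in its lower semicontinuous form, gives $\liminf_n w_n\ge w_\infty$ $R$-almost surely. By Fatou's lemma,

$$\liminf_{n\to\infty}\int w_n\,\mathrm dR\ \ge\ \int w_\infty\,\mathrm dR=C_\epsilon>0.$$

Thus the ratio (2) with $\mathbb A=\mathbb T\setminus\mathbb U_\lambda$ is defined for all large $n$ and tends to zero. Taking $R=\bar R$ gives (ii), and taking $R=R_{\mathbf x}$ for $\mu$-almost every $\mathbf x$ gives (iii). ∎
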